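\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\makeatletter
  \renewcommand{\ALG@name}{Protocol}
\makeatother

\newcommand{\e}{\mathrm{e}}
\newcommand{\EXP}{\mathrm{E}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\CCC}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{An Exact Supermartingale Criterion\\
for Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov, Kalnishkan, Zhdanov, and Vovk showed that, with finitely many
outcomes, a forecast-continuous supermartingale yields the loss bound
of the Aggregating Algorithm, even against experts whose advice depends
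on the learner's decision. We weaken their hypothesis to a condition
that is necessary and sufficient for any strategy to attain the bound
against such experts. The criterion holds for every compact game with
an arbitrary set of outcomes. In convex games it is equivalent to the
realizability of the Aggregating Algorithm. For bounded convex games we
also prove that the bound is optimal up to an explicit additive
constant, for every pool and every prior; the general result known
before leaves a gap of $o(\ln K)$ for $K$ experts. In non-convex games
the criterion is topological. It is a connectedness property when there
are two outcomes, and it is undecidable in general.
\end{abstract}

\section{Introduction}

In prediction with expert advice, Learner predicts a sequence of
outcomes with the help of a pool of experts, and his loss is compared
with theirs. Nothing is assumed about the origin of the outcomes.
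The book~\cite{CBL} surveys the field.

Two methods are relevant here: the Aggregating Algorithm (AA) of
Vovk~\cite{V90}, which mixes the experts' predictions with exponential
weights, and defensive forecasting, which chooses predictions so that
a game-theoretic supermartingale cannot grow. Given $c\ge1$, $\eta>0$,
and a distribution $P_0$ on a countable pool $\Theta$, both aim at the
guarantee
\begin{equation}\label{eq:bound}
\forall\theta\in\Theta\ \forall N\qquad
L_N\le cL_N^\theta+\frac c\eta\ln\frac1{P_0(\theta)}\,,
\end{equation}
where $L_N$ and $L_N^\theta$ are the total losses of Learner and of
Expert~$\theta$ after $N$ steps.

Chernov, Kalnishkan, Zhdanov, and Vovk~\cite{CKZV} compared the methods
for finite sets of outcomes. Defensive forecasting
attains~\eqref{eq:bound} if predictions can be assigned continuously to
probability forecasts so that a certain exponential process is a
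supermartingale \cite[Theorem~5]{CKZV}. A relaxed form of this
hypothesis is equivalent to the realizability of the AA
\cite[Theorem~22]{CKZV}. The bound extends to \emph{second-guessing}
experts, introduced for binary games in~\cite{V07}, whose advice is a
continuous function of Learner's decision
\cite[Theorems~26 and~29]{CKZV}. For these experts the conditions
of~\cite{CKZV} are only sufficient, and general non-mixable games are
handled by changing the protocol. Infinite sets of outcomes are treated
only when they form a simplex and the game has an extra convexity
property \cite[Theorem~25]{CKZV}.

Converse results are known for ordinary experts. Vovk~\cite{V98} proved
that the AA gives the best coefficient of $\ln K$ for a large number $K$
of experts; see also~\cite{HKW}. For $c=1$, Watkins showed that it is
exactly optimal for each $K$ (see~\cite[Appendix]{V07}). His proof
composes a strategy with itself. This raises $c$ to a power, so the
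proof does not apply when $c>1$, which is the only possible case in a
non-mixable game.

For $c=1$, van Erven et al.~\cite{EGMRW} related the supermartingale
inequality to stochastic mixability on general sample spaces. Fixed
points are used to compete with continuous transformations of a convex
set of decisions in~\cite{SL}, and they are shown to be unavoidable
in~\cite{HK}. Recent work develops these methods for other goals,
such as boosting~\cite{NR} and prediction under many losses at
once~\cite{LLR}. We know of no earlier characterization of the pairs
$(c,\eta)$ attainable against second-guessing experts in general games,
and of no general lower bound for $c>1$ that matches~\eqref{eq:bound}
up to a constant.

Section~\ref{sec:games} fixes the setting. Section~\ref{sec:super}
contains the main result, Theorem~\ref{thm:main}: for any set of
outcomes, \eqref{eq:bound} is attainable against second-guessing experts
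if and only if a supermartingale condition, which we call defensibility,
holds. Theorem~\ref{thm:AA} shows that in convex games, mixable or not,
defensibility is the same as the realizability of the AA. These games
therefore need no change of protocol.

Section~\ref{sec:kraft} sharpens the converse, also for ordinary
experts. In a convex game with losses in $[0,D]$, and for the best
$\eta$, every attainable bound $L_N\le cL_N^\theta+a^\theta$ is matched
by~\eqref{eq:bound}, for a suitable $P_0$, to within
$(c/\eta)\ln10+2cD$ (Theorem~\ref{thm:kraft} and
Corollary~\ref{cor:kraft}).

Section~\ref{sec:nonconvex} turns to non-convex games, where
second-guessing can be costly. We make the criterion explicit for
binary games (Theorem~\ref{thm:binary}) and show that no algorithm can
check it in general (Theorem~\ref{thm:undec}).

\section{Games of Prediction and Attainable Bounds}
\label{sec:games}

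As in~\cite{CKZV}, a \emph{game} is a pair $(\Omega,\Lambda)$ of
non-empty sets with $\Lambda\subseteq[0,\infty]^\Omega$. A
\emph{prediction} $\gamma\in\Lambda$ loses $\gamma(\omega)$ on the
\emph{outcome} $\omega\in\Omega$. Here $\Omega$ is an arbitrary set,
with no topology or measurable structure. Inequalities and operations
on functions are pointwise. The following assumption is in force
throughout.

\begin{assumption}\label{ass:compact}
The set $\Lambda$ is compact in the product topology of
$[0,\infty]^\Omega$.
\end{assumption}

It holds whenever the decisions form a compact space and the loss on
each outcome is continuous in the decision. An outcome on which all
predictions are infinite makes every bound trivial, and we suppose that
such outcomes have been deleted.

The set of \emph{superpredictions}
$\Sigma_\Lambda=\Lambda+[0,\infty]^\Omega$ is compact too. By the finite
intersection property,
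\begin{equation}\label{eq:fip}
g\in\Sigma_\Lambda\iff
\text{for each finite $A\subseteq\Omega$, some $\gamma\in\Lambda$ has
$\gamma\le g$ on $A$.}
\end{equation}
For a non-empty finite set $A$, let $\PPP(A)$ be the simplex of
distributions on $A$. For $A\subseteq\Omega$, let $\Lambda_A$ be the set
of restrictions $\gamma|_A$ of predictions. An expectation $\EXP_\pi$ is
a sum over the support $\supp\pi$.

Given $\eta>0$, a \emph{mixture} is a function
\begin{equation}\label{eq:mix}
h=-\frac1\eta\ln\sum_{i=1}^r\rho_i\e^{-\eta g_i},\qquad
g_i\in\Lambda,\quad\rho\in\PPP(\{1,\dots,r\}).
\end{equation}
The AA is \emph{$(c,\eta)$-realizable} if $ch\in\Sigma_\Lambda$ for
every mixture $h$. The game is \emph{$\eta$-mixable} if this holds with
$c=1$. We call the game \emph{convex} if
$(\gamma+\gamma')/2\in\Sigma_\Lambda$ for all
$\gamma,\gamma'\in\Lambda$. Mixable games are convex, by the convexity
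of the exponential. So are all games whose loss is a convex function of
the decision, such as the absolute loss game. Finally, $\CCC$ denotes
the closed convex hull of $\{\e^{-\eta g}\mid g\in\Sigma_\Lambda\}$ in
$[0,1]^\Omega$.

\begin{algorithm}[ht]
  \caption{Prediction with Second-Guessing Experts}
  \label{prot}
  \begin{algorithmic}
    \STATE $L_0:=0$ and $L_0^\theta:=0$ for each $\theta\in\Theta$.
    \FOR{$n=1,2,\dots$}
      \STATE Each Expert $\theta$ chooses a continuous map
             $\Gamma_n^\theta\colon\Lambda\to\Sigma_\Lambda$.
      \STATE Learner chooses $\gamma_n\in\Lambda$.
      \STATE Reality chooses $\omega_n\in\Omega$.
      \STATE $L_n:=L_{n-1}+\gamma_n(\omega_n)$ and
             $L_n^\theta:=L_{n-1}^\theta+\Gamma_n^\theta(\gamma_n)(\omega_n)$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Protocol~\ref{prot} is played with perfect information, the pool
$\Theta$ is finite or countable, and Learner is deterministic. The
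experts are \emph{$\Lambda$-valued} if their maps take values in
$\Lambda$, as in \cite[Protocol~2]{CKZV}. They are \emph{ordinary} if,
in addition, their maps are constant.

A family of reals $a=(a^\theta)_{\theta\in\Theta}$ is
\emph{$c$-attainable} against a class of experts if Learner can
guarantee $L_N\le cL_N^\theta+a^\theta$ for all $N\ge0$ and all
$\theta$. A subfamily of an attainable family is attainable, because
Learner can simulate the missing experts. Put
$$
Z_\eta(a)=\sum_{\theta\in\Theta}\e^{-\eta a^\theta/c}.
$$
To guarantee~\eqref{eq:bound} for every $P_0$ is to attain every family
that satisfies the Kraft inequality $Z_\eta(a)\le1$. Let $a_K(c)$ be the
infimum of the constants that are $c$-attainable as a common value of
$a^\theta$ for $K$ experts of the class under consideration, with
$\inf\emptyset=\infty$.

\section{Supermartingales and Attainability}
\label{sec:super}

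\subsection{Defensible Games}

Fix $c\ge1$ and $\eta>0$, and put
$$
q_g(\gamma,\omega)=
\exp\left(\eta\left(\frac{\gamma(\omega)}c-g(\omega)\right)\right),
$$
with the value $0$ whenever $g(\omega)=\infty$. A finitely supported
distribution $\pi$ and a prediction $\gamma$ form a
\emph{supermartingale pair} if
$$
\EXP_\pi q_g(\gamma,\cdot)\le1\qquad\text{for all }g\in\Lambda.
$$
This is the one-step supermartingale inequality for
$\exp(\eta(L_N/c-L_N^\theta))$ when Learner predicts $\gamma$ and the
outcome is drawn from $\pi$.

We call the game \emph{$(c,\eta)$-defensible} if, for every non-empty
finite $A\subseteq\Omega$ and every continuous map
$\pi\colon\Lambda\to\PPP(A)$, there is $\gamma\in\Lambda$ such that
$(\pi(\gamma),\gamma)$ is a supermartingale pair.

The hypothesis of \cite[Theorem~26]{CKZV} asks for a map in the opposite
direction: a continuous $\lambda\colon\PPP(\Omega)\to\Lambda$, with
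$\Omega$ finite, such that every $(p,\lambda(p))$ is a supermartingale
pair. This implies defensibility. Indeed, $\pi\circ\lambda$ has a fixed
point $p$ by Brouwer's theorem, and we can take $\gamma=\lambda(p)$. The
converse fails. The three-outcome game of \cite[Section~3.6]{CKZV} has
no such $\lambda$ for $c=\eta=1$, but it is $1$-mixable, and hence
$(1,1)$-defensible by Theorem~\ref{thm:AA} below.

\begin{theorem}\label{thm:main}
For any game satisfying Assumption~\ref{ass:compact}, any $c\ge1$, and
any $\eta>0$, the following are equivalent in Protocol~\ref{prot}.
\begin{itemize}
\item[(a)] The game is $(c,\eta)$-defensible.
\item[(b)] For every countable $\Theta$ and every distribution $P_0$ on
it, Learner can guarantee~\eqref{eq:bound}.
\item[(c)] $\liminf_{K\to\infty}a_K(c)/\ln K\le c/\eta$.
\end{itemize}
If $\Lambda$ is path-connected, the equivalence also holds for
$\Lambda$-valued experts.
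\end{theorem}

Of course, (a) implies (b) for $\Lambda$-valued experts whether or not
$\Lambda$ is path-connected. The proof uses the following description of
the games that are not defensible. It is proved in the Appendix.

\begin{lemma}\label{lem:obstruction}
The following are equivalent.
\begin{itemize}
\item[(i)] The game is not $(c,\eta)$-defensible.
\item[(ii)] There are a finite $A\subseteq\Omega$, predictions
$g_1,\dots,g_r$, a real $\delta>0$, and a continuous
$\rho\colon\Lambda_A\to\PPP(\{1,\dots,r\})$ such that
\begin{equation}\label{eq:obstruction}
\forall\gamma\in\Lambda\ \exists\omega\in A\qquad
\sum_{i=1}^r\rho_i(\gamma|_A)\,\e^{-\eta g_i(\omega)}
\ge\e^{-\eta\gamma(\omega)/c}+\delta.
\end{equation}
\item[(iii)] There is a continuous $f\colon\Lambda\to\CCC$ such that no
$\gamma\in\Lambda$ satisfies $f(\gamma)\le\e^{-\eta\gamma/c}$.
\item[(iv)] There are a finite $A\subseteq\Omega$ and a continuous
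$\pi\colon\Lambda\to\PPP(A)$ such that, for every $\gamma\in\Lambda$,
some mixture $h$ has $ch(\omega)<\gamma(\omega)$ for all
$\omega\in\supp\pi(\gamma)$.
\end{itemize}
\end{lemma}

\subsection{Strategies for Learner and for His Opponents}

We first turn an obstruction into a strategy for Experts and Reality.
Splitting a pool in proportion to weights is a familiar device in games
with lies~\cite{Spencer,CFHW}. Here the split must also follow Learner's
move continuously.

\begin{lemma}\label{lem:split}
Suppose that condition~(ii) of Lemma~\ref{lem:obstruction} holds. Then
there is $\eta'\in(0,\eta)$ such that $Z_{\eta'}(a)\le8r/\delta$ for
every family $a$ that is $c$-attainable in Protocol~\ref{prot}. If
$\Lambda$ is path-connected, attainability against $\Lambda$-valued
experts suffices.
\end{lemma}

\begin{proof}
Choose $\eta'\in(0,\eta)$ with $\e^{-\eta't}-\e^{-\eta t}\le\delta/2$
for all $t\in[0,\infty]$. Then \eqref{eq:obstruction} holds with $\eta'$
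and $\delta/2$ in place of $\eta$ and $\delta$. Put
$\epsilon=\delta/(8r)$.

The set $\Sigma_\Lambda$ is path-connected, since $g+t$,
$t\in[0,\infty]$, joins $g$ to the constant $\infty$. Fix a path
$\xi\colon[1,r]\to\Sigma_\Lambda$ with $\xi(i)=g_i$ for $i=1,\dots,r$.
If $\Lambda$ is path-connected, choose it inside $\Lambda$.

Suppose that some strategy attains $a$ and that
$Z_{\eta'}(a)>1/\epsilon$. We may assume that $\Theta$ is finite. In a
position with cumulative losses $L<\infty$ and $L^\theta$, put
$$
w_\theta=\exp\left(\eta'\left(\frac{L-a^\theta}c-L^\theta\right)\right),
\qquad Z=\sum_\theta w_\theta.
$$
The guarantee says that $w_\theta\le1$, so $Z\le|\Theta|$. Initially
$Z>1/\epsilon$. We show that whenever $Z\ge1/\epsilon$, the opponents
can multiply $Z$ by at least $1+\delta/4$ in one step, with $L$ staying
finite. Repeating this gives a contradiction.

Partition $[0,1)$ into intervals $[t_\theta,t_\theta+w_\theta/Z)$; their
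lengths are at most $\epsilon$. Let
$s_i(\gamma)=\sum_{j\le i}\rho_j(\gamma|_A)$ for $i=0,\dots,r$, and let
$\chi(t)=\min\{1,\max\{0,t\}\}$. Expert~$\theta$ chooses the continuous
map
$$
\Gamma^\theta(\gamma)=\xi\left(1+\sum_{j=1}^{r-1}
\chi\left(\frac{t_\theta-s_j(\gamma)}\epsilon\right)\right).
$$
Let $\gamma$ be Learner's reply. The experts with
$s_{i-1}(\gamma)+\epsilon\le t_\theta\le s_i(\gamma)$ have
$\Gamma^\theta(\gamma)=g_i$. Their intervals cover
$[s_{i-1}(\gamma)+2\epsilon,s_i(\gamma))$, so their total normalized
weight is at least $\rho_i(\gamma|_A)-2\epsilon$. These $r$ groups of
experts are disjoint. Reality chooses the outcome $\omega$ given
by~\eqref{eq:obstruction}, and then
$$
\sum_\theta\frac{w_\theta}Z\,\e^{-\eta'\Gamma^\theta(\gamma)(\omega)}
\ge\e^{-\eta'\gamma(\omega)/c}+\frac\delta2-2r\epsilon
=\e^{-\eta'\gamma(\omega)/c}+\frac\delta4\,.
$$
The sum is positive, so some expert still has finite cumulative loss,
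and the guarantee forces $\gamma(\omega)<\infty$. Multiplying by
$Z\e^{\eta'\gamma(\omega)/c}$ and using $\gamma(\omega)\ge0$, we find
that the new total weight is at least $(1+\delta/4)Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and let
$W_N=\sum_\theta P_0(\theta)\e^{-\eta L_N^\theta}$. We show that Learner
can maintain $W_N\le\e^{-\eta L_N/c}$. This holds for $N=0$. If
$W_{N-1}=0$, any move will do. Otherwise put
$$
f(\gamma)=\frac1{W_{N-1}}\sum_\theta
P_0(\theta)\,\e^{-\eta L_{N-1}^\theta}\,\e^{-\eta\Gamma_N^\theta(\gamma)}.
$$
The series converges uniformly, so $f$ is a continuous map from
$\Lambda$ to $\CCC$. By Lemma~\ref{lem:obstruction}, some
$\gamma_N\in\Lambda$ satisfies $f(\gamma_N)\le\e^{-\eta\gamma_N/c}$.
Learner chooses it, and for every outcome
$$
W_N=W_{N-1}f(\gamma_N)(\omega_N)\le\e^{-\eta L_N/c}.
$$
Keeping only the term of $W_N$ with index $\theta$
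gives~\eqref{eq:bound}. Thus (b) holds.

Uniform distributions show that (b) implies (c). If (a) fails,
Lemmas~\ref{lem:obstruction} and~\ref{lem:split} give
$a_K(c)\ge(c/\eta')(\ln K-\ln(8r/\delta))$ with $\eta'<\eta$, so (c)
fails.
\end{proof}

\begin{remark}
If the AA is not $(c,\eta)$-realizable, then \eqref{eq:fip} and
compactness give \eqref{eq:obstruction} with a constant $\rho$. The maps
in the proof of Lemma~\ref{lem:split} are then constant, and their
values can be lowered to elements of $\Lambda$. So the same argument
recovers the lower bound of~\cite{V98} for ordinary experts.
\end{remark}

\subsection{Defensibility and the Realizability of the AA}

The first part of the next theorem is a counterpart of
\cite[Theorem~22]{CKZV} for arbitrary sets of outcomes. The second part,
with Theorem~\ref{thm:main}, shows that in a convex game every bound of
the AA can be attained against second-guessing experts.

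\begin{theorem}\label{thm:AA}
The AA is $(c,\eta)$-realizable for $(\Omega,\Lambda)$ if and only if
the game $(\Omega,\Sigma_\Lambda)$ is $(c,\eta)$-defensible. If
$(\Omega,\Lambda)$ is convex, this holds if and only if
$(\Omega,\Lambda)$ itself is $(c,\eta)$-defensible.
\end{theorem}

\begin{proof}
Suppose that either game is defensible, and let $h$ be a mixture. The
constant map $f=\e^{-\eta h}$ cannot satisfy
Lemma~\ref{lem:obstruction}(iii). Hence $ch\in\Sigma_\Lambda$.

Now let the AA be realizable. Suppose that one of the two games
satisfies Lemma~\ref{lem:obstruction}(ii), and write
$x_p=\sum_ip_i\e^{-\eta g_i}$ for $p\in\PPP(\{1,\dots,r\})$.

For the game $(\Omega,\Sigma_\Lambda)$, the function
$\gamma_p=-(c/\eta)\ln x_p$ belongs to $\Sigma_\Lambda$ and depends
continuously on $p$. By Brouwer's theorem, $p=\rho(\gamma_p|_A)$ for
some $p$. This $\gamma_p$ contradicts~\eqref{eq:obstruction}.

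For a convex game $(\Omega,\Lambda)$, we need a continuous approximate
substitute for $\gamma_p$ in $\Lambda_A$. Since each outcome has a
prediction with finite loss, there is a mixture $h^0$ that is finite on
$A$. Choose $\epsilon\in(0,1)$ and $M>0$ with
$(1-\epsilon)|A|^{-\eta/(cM)}\ge1-\delta/2$, and put
$$
h_p=-\frac1\eta\ln\bigl((1-\epsilon)x_p+\epsilon\e^{-\eta h^0}\bigr),
\qquad
\Psi_p(\gamma)=\sum_{\omega\in A}\e^{M(\gamma(\omega)-ch_p(\omega))}.
$$
The mixture $h_p$ is finite on $A$, so $\Psi_p(\gamma)\in[0,\infty]$ is
jointly continuous in $p$ and $\gamma\in\Lambda_A$. By realizability,
its minimum over $\Lambda_A$ is at most $|A|$. The minimizer $\sigma(p)$
is unique: $\Psi_p$ is increasing and strictly convex on
$\mathbb R^A$, so a prediction below the midpoint of two distinct
minimizers would give a smaller value. Uniqueness and compactness imply
that $\sigma$ is continuous.

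From $\Psi_p(\sigma(p))\le|A|$ we get $\sigma(p)\le ch_p+(\ln|A|)/M$ on
$A$. Therefore, on $A$,
$$
\e^{-\eta\sigma(p)/c}\ge(1-\epsilon)|A|^{-\eta/(cM)}x_p\ge x_p-\delta/2.
$$
A fixed point of $\rho\circ\sigma$ again
contradicts~\eqref{eq:obstruction}.
\end{proof}

\begin{remark}
For mixable games with finite $\Omega$, the resulting bound is stated in
\cite[Theorem~29]{CKZV}. The proof there uses a retraction onto the set
of minimal superpredictions \cite[Lemma~27]{CKZV}, which need not exist.
For example, let $\e^{-\Lambda}$ be the convex hull of $(1,0,1)$ and the
points $(\cos t,\sin t,0)$, $0\le t\le\pi/2$. The latter points are
maximal for $t>0$ but not for $t=0$. The minimal set of this $1$-mixable
game is not closed, so it is not a retract. The approximate substitute
$\sigma$ avoids this difficulty.
\end{remark}

\begin{remark}
Assumption~\ref{ass:compact} cannot be omitted. The loss
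$\|x-\omega\|^2$ on the closed unit ball of $\ell_2$ is mixable. This
ball has a Lipschitz self-map $F$ with $\inf_x\|F(x)-x\|>0$~\cite{LS}.
If an expert answers the decision $x$ by $F(x)$ and Reality chooses
$\omega=F(x)$, the expert loses nothing and Learner's loss grows
linearly.
\end{remark}

\section{Optimality up to an Additive Constant}
\label{sec:kraft}

Theorem~\ref{thm:main}, like the theorem of~\cite{V98}, leaves room for
an improvement of~\eqref{eq:bound} by $o(\ln K)$. We now close this gap
for bounded convex games. Say that a game has \emph{range} $D$ if its
losses are finite and $|\gamma(\omega)-\gamma'(\omega)|\le D$ for all
$\gamma,\gamma'\in\Lambda$ and $\omega\in\Omega$.

\begin{theorem}\label{thm:kraft}
Suppose that a convex game has range $D$ and that the AA is not
$(c,\eta)$-realizable for it. Then every family $a$ that is
$c$-attainable against ordinary experts satisfies
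$$
Z_\eta(a)\le10\,\e^{2\eta D}.
$$
\end{theorem}

The constant does not depend on how narrowly realizability fails, so
$\eta$ can approach its critical value. As in~\cite{V98}, the experts
will be chosen at random. Their fluctuations lower the logarithm of the
total weight, but they also raise the sum of the squared normalized
weights. We use a potential in which the second effect pays for the
first. The same two quantities are compared in the study of directed
polymers~\cite{CSY}.

\begin{proof}
Take a mixture $h$ of the form~\eqref{eq:mix} with
$ch\notin\Sigma_\Lambda$. By~\eqref{eq:fip}, there is a finite $A$ such
that $ch|_A$ lies outside $\Lambda_A+[0,\infty)^A$. This set is closed
and midpoint convex, hence convex. A separating functional must have
non-negative coefficients. So there are $\pi\in\PPP(A)$ and $\delta>0$
with
\begin{equation}\label{eq:sep}
\eta\,\EXP_\pi(\gamma/c-h)\ge\delta\qquad\text{for all }\gamma\in\Lambda.
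\end{equation}

Put $B=\e^{\eta D}\ge1$. Suppose that a strategy attains $a$ and that
$Z_\eta(a)>10B^2$. We may assume that $\Theta$ is finite. In a position
with cumulative losses $L$ and $L^\theta$, define
\begin{gather*}
w_\theta=\exp\left(\eta\left(\frac{L-a^\theta}c-L^\theta\right)\right),
\qquad Z=\sum_\theta w_\theta,\qquad p_\theta=\frac{w_\theta}Z,\\
s=\sum_\theta p_\theta^2,\qquad \Phi=\ln Z+Bs.
\end{gather*}
The guarantee gives $w_\theta\le1$, and hence $\Phi\le\ln|\Theta|+B$.

Consider a position with $Z\ge8B^2$, so that $p_\theta\le1/(8B^2)$ for
all $\theta$. Let each expert predict $g_{i(\theta)}$, with the indices
$i(\theta)$ drawn independently from $\rho$. Let $\omega$ be drawn from
$\pi$ independently of the indices, and therefore of Learner's reply
$\gamma$. Put
$$
Y_\theta=\e^{\eta(h(\omega)-g_{i(\theta)}(\omega))},\qquad
y=\sum_\theta p_\theta Y_\theta.
$$
With primes marking values after the step,
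\begin{equation}\label{eq:update}
Z'=Z\,y\,\e^{\eta(\gamma(\omega)/c-h(\omega))},\qquad
p'_\theta=p_\theta Y_\theta/y.
\end{equation}
The numbers $\e^{-\eta g_i(\omega)}$ are within a factor $B$ of one
another. Thus $Y_\theta$ and $y$ lie in $[1/B,B]$, and
$Y_\theta/y\le B$. In particular, for all realizations,
\begin{equation}\label{eq:small}
Bs'\le B\max_\theta p'_\theta\le1/8.
\end{equation}

Let $\EXP_\omega$ denote expectation conditional on $\omega$. Given
$\omega$, the $Y_\theta$ are independent, with mean $1$ and a common
variance $v$. So $y$ has mean $1$ and variance $vs$. For $y\ge1/B$ we
have $\ln y\ge(y-1)-\frac B2(y-1)^2$, because the difference vanishes at
$1$ and has derivative $(y-1)(B-1/y)$. Hence
\begin{equation}\label{eq:logy}
\EXP_\omega\ln y\ge-Bvs/2.
\end{equation}
Next, by independence,
$$
\EXP_\omega\bigl[Y_\theta^2(y-1)\bigr]
=p_\theta\EXP_\omega\bigl[Y_\theta^2(Y_\theta-1)\bigr]
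=p_\theta\EXP_\omega\bigl[(Y_\theta+1)(Y_\theta-1)^2\bigr]
\le2Bp_\theta v\le v/4.
$$
Using the tangent bound $y^{-2}\ge1-2(y-1)$, we obtain
\begin{equation}\label{eq:s}
\EXP_\omega s'
\ge\sum_\theta p_\theta^2\,
\EXP_\omega\bigl[Y_\theta^2\bigl(1-2(y-1)\bigr)\bigr]
\ge s(1+v-v/2)=s+vs/2.
\end{equation}
By \eqref{eq:logy} and~\eqref{eq:s}, $\EXP_\omega(\ln y+Bs')\ge Bs$.
With \eqref{eq:sep} and~\eqref{eq:update}, this gives
$\EXP\Phi'\ge\Phi+\delta$. So some moves of Experts and Reality achieve
$\Phi'\ge\Phi+\delta$.

Let the opponents make such moves from the start, where
$\Phi\ge\ln Z>\ln(10B^2)$. After each step, \eqref{eq:small} gives
$$
\ln Z'\ge\Phi'-1/8>\ln(10B^2)-1/8>\ln(8B^2).
$$
They can therefore continue forever, and $\Phi\to\infty$. This
contradicts the bound on $\Phi$.
\end{proof}

\begin{corollary}\label{cor:kraft}
Let a convex game have range $D$. Let $\eta_c$ be the supremum of the
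$\eta$ for which the AA is $(c,\eta)$-realizable, and suppose that
$0<\eta_c<\infty$. Then, for ordinary and for second-guessing experts,
$$
Z_{\eta_c}(a)\le1\ \Longrightarrow\
a\text{ is $c$-attainable}\ \Longrightarrow\
Z_{\eta_c}(a)\le10\,\e^{2\eta_cD}.
$$
In particular, for every $K$,
$$
\frac c{\eta_c}\ln\frac K{10}-2cD\ \le\ a_K(c)\ \le\ \frac c{\eta_c}\ln K.
$$
\end{corollary}

\begin{proof}
Mixtures depend continuously on $\eta$ and $\Sigma_\Lambda$ is closed,
so the AA is $(c,\eta_c)$-realizable. Theorems~\ref{thm:main}
and~\ref{thm:AA} give the first implication. For the second, apply
Theorem~\ref{thm:kraft} to each finite subfamily of $a$ and let
$\eta\downarrow\eta_c$.
\end{proof}

Thus, if any strategy attains $a$, then \eqref{eq:bound} with
$\eta=\eta_c$ and $P_0(\theta)\propto\e^{-\eta_ca^\theta/c}$ has additive
term at most $a^\theta+(c/\eta_c)\ln10+2cD$ for all $\theta$ at once.

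As an example, put
\begin{equation}\label{eq:mu}
\mu(\eta)=\frac1\eta\ln\frac2{1+\e^{-\eta}}\,,
\end{equation}
a strictly decreasing function. In the binary absolute loss game, $D=1$
and the AA is realizable exactly when $2c\mu(\eta)\ge1$~\cite{V98}. For
fixed $\eta$ and $c=1/(2\mu(\eta))$, we get
$$
a_K(c)=\frac{\ln K}{2\ln(2/(1+\e^{-\eta}))}-O(1).
$$

\begin{remark}
Theorem~\ref{thm:kraft} fails without convexity. For
$\Lambda=\{(0,1),(1,0)\}$ the AA is never $(2,\eta)$-realizable, since
$\mu(\eta)<1/2$. Let Learner keep one prediction for each of the $2^K$
patterns of ordinary advice, and reverse it whenever it errs. Among the
steps with a given pattern on which he errs, the outcomes alternate.
Hence $L_N\le2L_N^\theta+2^K$, and $Z_\eta(a)\to K$ as $\eta\to0$.
\end{remark}

\begin{remark}
The exponential dependence on $\eta D$ is also needed. Let
$|\Omega|=2K\ge4$ and $c=2$. Let $g_\omega$ be $1$ at $\omega$ and $4$
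elsewhere. For $|S|=K$, let $g_S$ be $2$ on $S$ and $4$ elsewhere. Let
$\Lambda$ be the convex hull of these vectors, so that $D=3$. For any
$K$ of the generators, some $g_S$ is at most twice each of them.
Averaging over independent choices of generators shows that $a=0$ is
$2$-attainable against $K$ ordinary experts. On the other hand, every
prediction has mean at least $3$ over $\Omega$, whereas for
$\eta=3\ln(2K)$ the uniform mixture $h$ of the $g_\omega$ has
$2h\le8/3$. So the AA is not $(2,\eta)$-realizable, and
$Z_\eta(a)=K=\frac12\e^{\eta D/9}$.
\end{remark}

\section{Second-Guessing Experts in Non-Convex Games}
\label{sec:nonconvex}

It was observed in~\cite{CKZV} that second-guessing experts may defeat
Learner when $\Lambda$ is disconnected. Theorem~\ref{thm:main} lets us
determine what else can go wrong.

\subsection{Binary Games}

Let $\Omega=\{0,1\}$. Let $U$ be the set of $\gamma\in\Lambda$ for which
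no mixture $h$ has both $ch(0)<\gamma(0)$ and $ch(1)<\gamma(1)$. For
$\omega=0,1$, put
$$
F_\omega=\Bigl\{\gamma\in\Lambda\Bigm|
\gamma(\omega)\le c\min_{g\in\Lambda}g(\omega)\Bigr\}.
$$
These three sets are compact, and $F_0,F_1\subseteq U$.

\begin{theorem}\label{thm:binary}
A binary game is $(c,\eta)$-defensible if and only if some connected
subset of $U$ meets both $F_0$ and $F_1$.
\end{theorem}

\begin{proof}
Write $\phi(\gamma)=\pi(\gamma)(1)$. Condition~(iv) of
Lemma~\ref{lem:obstruction} asks for a continuous
$\phi\colon\Lambda\to[0,1]$ that takes only the values $0$ and $1$ on
$U$, equals $1$ on $F_0$, and equals $0$ on $F_1$. By Urysohn's lemma,
it exists if and only if $U$ is a disjoint union of two closed sets, one
containing $F_0$ and the other $F_1$. In a compact Hausdorff space each
component is the intersection of its clopen neighbourhoods. So, by
compactness, such a partition exists if and only if no component of $U$
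meets both sets.
\end{proof}

For example, let $\Lambda$ be the polygonal line from $(0,1)$ through
$(M,M)$ to $(1,0)$, where $M\ge1$. Every mixture $h$ has
$\max\{h(0),h(1)\}\ge\mu(\eta)$, with $\mu$ as in~\eqref{eq:mu}, and the
uniform mixture of the endpoints has both coordinates equal to
$\mu(\eta)$. So the AA is realizable exactly when $c\mu(\eta)\ge1$. The
sets $F_0$ and $F_1$ are the two endpoints, so the game is defensible
exactly when $U=\Lambda$, that is, when $c\mu(\eta)\ge M$. Although
$\Lambda$ is an arc, second-guessing multiplies the best factor $c$ by
exactly $M$, for every $\eta$.

\subsection{Games with More Outcomes}

No effective criterion exists for general finite $\Omega$. Call a game
\emph{polyhedral} if $\Omega$ is finite and $\Lambda$ is given as a
connected finite union of simplices with rational vertices. Such a
$\Lambda$ is path-connected, so by Theorem~\ref{thm:main} it does not
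matter whether the experts are required to be $\Lambda$-valued.

\begin{lemma}\label{lem:loop}
Given a finite connected simplicial complex $Y$ that is not a simplex,
and a closed edge path $\ell$ in $Y$ of length at least $3$, one can
compute a polyhedral game with the following properties. The AA is
$(2,1)$-realizable, and the game is $(2,1)$-defensible if and only if
$\ell$ is not contractible in $Y$.
\end{lemma}

The construction is in the Appendix.

\begin{theorem}\label{thm:undec}
No algorithm decides, for a given polyhedral game, whether Learner can
guarantee $L_N\le2L_N^\theta+2\ln(1/P_0(\theta))$ against
second-guessing experts for every $P_0$. This remains true for games in
which the AA guarantees this bound against ordinary experts.
\end{theorem}

\begin{proof}
By the Novikov--Boone theorem (see~\cite[Chapter~12]{Rotman}), some
finitely presented group has an undecidable word problem. It is the
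fundamental group of a finite connected simplicial complex $Y$, which is
not a simplex because the group is non-trivial. Fix closed edge paths
representing the generators. A word then gives a closed edge path, which
we may lengthen by retracing an edge. The path is contractible exactly
when the word represents the identity. Apply Lemma~\ref{lem:loop} and
Theorem~\ref{thm:main}.
\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:obstruction}]
(i)$\Rightarrow$(ii). We use a partition of unity, as in the standard
proof of the Fan--Browder fixed point theorem. Let
$\pi\colon\Lambda\to\PPP(A_0)$ be a continuous map for which no
$(\pi(\gamma),\gamma)$ is a supermartingale pair. For $g\in\Lambda$ and
$\epsilon>0$, the function
$$
\phi_{g,\epsilon}(\gamma)=\sum_{\omega\in A_0}\pi(\gamma)(\omega)\,
\frac{\e^{-\eta g(\omega)}}{\e^{-\eta\gamma(\omega)/c}+\epsilon}
$$
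is continuous on $\Lambda$. As $\epsilon\downarrow0$, it increases to
$\EXP_{\pi(\gamma)}q_g(\gamma,\cdot)$. Hence the open sets
$\{\phi_{g,\epsilon}>1\}$ cover $\Lambda$.

By the definition of the product topology, for each point of $\Lambda$
there is a continuous $\psi\ge0$ that depends on finitely many
coordinates, is positive at that point, and vanishes on $\Lambda$
outside one of these open sets. By compactness, finitely many such
functions $\psi_1,\dots,\psi_r$ have a positive sum on $\Lambda$. Let
$(g_i,\epsilon_i)$ be the parameters of the corresponding sets. Let $A$
consist of $A_0$ and all the coordinates involved, and put
$\rho_i=\psi_i/\sum_j\psi_j$ and $\delta=\min_i\epsilon_i$.

Whenever $\rho_i(\gamma|_A)>0$, we have $\phi_{g_i,\delta}(\gamma)>1$.
Averaging over $i$ gives
$$
\sum_{\omega\in A_0}\pi(\gamma)(\omega)\,
\frac{\sum_i\rho_i(\gamma|_A)\,\e^{-\eta g_i(\omega)}}
     {\e^{-\eta\gamma(\omega)/c}+\delta}>1.
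$$
One of the fractions exceeds $1$, which gives~\eqref{eq:obstruction}.

(ii)$\Rightarrow$(iii). Take
$f(\gamma)=\sum_i\rho_i(\gamma|_A)\e^{-\eta g_i}$.

(iii)$\Rightarrow$(iv). The continuous functions
$$
d_\omega(\gamma)=
\max\bigl\{0,\ f(\gamma)(\omega)-\e^{-\eta\gamma(\omega)/c}\bigr\},
\qquad\omega\in\Omega,
$$
have no common zero. By compactness, $\sum_{\omega\in A}d_\omega>0$ on
$\Lambda$ for some finite $A$. Let $\pi(\gamma)$ be proportional to
$(d_\omega(\gamma))_{\omega\in A}$. On the finite set
$\supp\pi(\gamma)$, the point $f(\gamma)\in\CCC$ strictly exceeds
$\e^{-\eta\gamma/c}$. Hence so does some finite convex combination of
functions $\e^{-\eta g}$ with $g\in\Sigma_\Lambda$. Replacing each $g$
by a prediction below it gives the required mixture.

(iv)$\Rightarrow$(i). Fix $\gamma$, and write its mixture $h$ in the
form~\eqref{eq:mix} with all $\rho_i>0$. For every
$\omega\in\supp\pi(\gamma)$, the value $h(\omega)$ is finite and
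$$
\sum_i\rho_iq_{g_i}(\gamma,\omega)
=\e^{\eta(\gamma(\omega)/c-h(\omega))}>1.
$$
So $\EXP_{\pi(\gamma)}q_{g_i}(\gamma,\cdot)>1$ for some $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Let $V$ be the vertex set of $Y$, and let $\ell=(v_0,\dots,v_n)$ with
$v_n=v_0$. Add new vertices $u_0,\dots,u_{n-1},z$ and the triangles
$$
\{v_i,v_{i+1},u_i\},\qquad\{v_{i+1},u_i,u_{i+1}\},\qquad
\{u_i,u_{i+1},z\},
$$
with indices modulo $n$. The resulting complex $X$ is $Y$ with a disc
attached along $\ell$. Let $\Omega$ be its vertex set. Realize $X$ as
the set of $x\in\PPP(\Omega)$ whose support is a face, identifying
vertices with point masses. Put $t(x)=\sum_{\omega\notin V}x(\omega)$.
Every new face contains a new vertex, so $x\in X$ lies in $Y$ exactly
when $t(x)=0$.

With $\epsilon=1/|V|$, define
$$
\gamma_x(\omega)=
\begin{cases}
2+\epsilon\bigl(x(\omega)+t(x)\bigr),&\omega\in V,\\
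2+\epsilon x(\omega),&\omega\notin V.
\end{cases}
$$
The map $x\mapsto\gamma_x$ is affine and injective, with values in
$[2,2+\epsilon]^\Omega$. For each face $S$ of $Y$, let $g_S$ be $1$ on
$S$ and $7$ elsewhere, and let $\mathbf7$ be the constant vector. The set
$\Lambda$ is the union of three pieces: $\{\gamma_x\mid x\in X\}$, the
segment $[\gamma_z,\mathbf7]$, and the union of all segments
$[\mathbf7,g_S]$. This game is polyhedral. The coordinate $z$ shows that
the three pieces meet only at $\gamma_z$ and $\mathbf7$. Take $c=2$ and
$\eta=1$.

Every mixture $h$ satisfies $h\ge1$. We claim that
$$
T(h)=\{\omega\mid2h(\omega)<2+\epsilon\}
$$
is empty or a face of $Y$. Write $h$ as in~\eqref{eq:mix}. Each
prediction in it is at least $1$ everywhere and at least $2$ outside a
set $S_i$ that is empty or a face of $Y$. Put
$m_\omega=\sum_{i:\,\omega\notin S_i}\rho_i$. For $\omega\in T(h)$,
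$$
1-m_\omega(1-1/\e)\ge\e^{1-h(\omega)}>\e^{-\epsilon/2}\ge1-\epsilon/2,
$$
so $m_\omega<\epsilon$. Since $m_\omega=1$ outside $V$, we get
$T(h)\subseteq V$ and $\sum_{\omega\in T(h)}m_\omega<1$. Therefore some
$S_i$ contains $T(h)$, which proves the claim.

Since $Y$ is not a simplex, there is a vertex $v\in V\setminus T(h)$.
The prediction $\gamma_v$ is $2+\epsilon$ at $v$ and $2$ elsewhere, so
$\gamma_v\le2h$. Thus the AA is $(2,1)$-realizable.

Suppose that the game is not defensible. Take $\pi$ from
Lemma~\ref{lem:obstruction}(iv), and put $R(x)=\pi(\gamma_x)$. For each
$x\in X$, some mixture $h$ has $2\le2h<\gamma_x\le2+\epsilon$ on
$\supp R(x)$. By the claim, $R$ maps $X$ continuously into $Y$. For
$x\in Y$, the inequality $\gamma_x>2$ gives
$\supp R(x)\subseteq\supp x$. So the linear homotopy from $R|_Y$ to the
identity stays in $Y$. The loop $\ell$ is contractible in $X$. Hence
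$R\circ\ell$, and with it $\ell$, is contractible in $Y$.

Conversely, suppose that $\ell$ is contractible in $Y$. Mapping the
attached disc by a contraction of $\ell$ gives a retraction
$R\colon X\to Y$. We construct a map $\pi$ that satisfies
Lemma~\ref{lem:obstruction}(iv).

On the first piece, put $\pi(\gamma_x)=R(x)$. We have $\gamma_x>2$ on
$S=\supp R(x)$, because either $R(x)=x$ or $t(x)>0$. So $h=g_S$ works.
On the segment $(1-\tau)\gamma_z+\tau\mathbf7$, keep $\pi=R(z)$ for
$\tau\le0.9$, with the mixture used at $\gamma_z$. For
$0.9\le\tau\le1$, move $\pi$ linearly to the point mass at $z$. Here all
losses are at least $6.5$, and $2\gamma_z\le6$, so $h=\gamma_z$ works.
On the third piece, let $\pi$ be the point mass at $z$. The loss at $z$
is $7$, so $h=\gamma_z$ works again. The definitions agree where the
pieces meet. Hence $\pi$ is continuous, and the game is not defensible.
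\end{proof}

\end{document}
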